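\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\tf}{\tilde f}
\newcommand{\tp}{\tilde p}
\newcommand{\tq}{\tilde q}
\newcommand{\tC}{\tilde C}
\newcommand{\eqd}{\overset{d}{=}}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Identifiability for\\ Multi-View Object Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Object representations can be compared across models only if the data determine them. Kori, Toni and Glocker (2025) state such a guarantee for multi-view models with Gaussian mixture priors and weakly injective, piecewise affine decoders. Their proof imports three theorems of Kivva et al.\ (2022). We prove affine identifiability from first principles in under a page, by computing one probability in two ways and adding up mixture weights. The proof needs no generic points, chamber decomposition or analytic continuation, and it assumes weak injectivity of only one decoder. We also settle the slot-wise form of the claim. For independently drawn slots it holds in distribution with no further hypothesis. Read as an identity at every observation it is false, and we determine the slot priors for which continuous injective decoders restore it.
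\end{abstract}

\section{Introduction}

Object-centric learning describes a scene by a collection of vectors, called slots, one for each object. When objects hide one another, a single image cannot determine this description, and it is natural to combine several views. \citet{kori2025} do so with View-Invariant Slot Attention (VISA). Their main result, Theorem~5.3 (Affine Equivalence), says that two models of the same data have the same aggregate content up to an affine map and a permutation.

The known argument, due to \citet{kivva2022}, has three stages. It shows that almost every observation is a generic point of the decoders. It then finds a ball on which both decoders are invertible. Finally, it identifies a Gaussian mixture from its restriction to that ball. We show that no such ball has to be found. A single density identity holds almost everywhere on the set where the first decoder is invertible. Its coefficients give both the invertibility of the second decoder and the matching of the mixtures.

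The statement also needs care. The proof of \citet{kori2025} produces an affine map of the \emph{concatenated} slots that matches the two latent \emph{distributions}. Their definition of equivalence asks for more: one map shared by all slots, valid at every observation. We treat both. Our contributions are as follows.
\begin{enumerate}[label=(\roman*)]
\item We give a short, self-contained proof of affine equivalence under weaker hypotheses (Theorem~\ref{thm:main}). The entire argument is Appendix~\ref{app:main}.
\item We derive the global and slot-wise forms from it (Theorems~\ref{thm:global} and~\ref{thm:slots}). This supplies the passage from concatenated to individual slots, which the original proof only asserts.
\item We show by counterexample that the literal reading fails without further hypotheses, and that independence of slots, our condition on the slot prior, and more than weak injectivity are each needed (Section~\ref{sec:cases}).
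\end{enumerate}

\section{Related Works}

\paragraph{Identifiable object-centric learning.}
\citet{brady2023} and \citet{lachapelle2023} identify objects by restricting the decoder. \citet{kori2024} use a mixture prior instead, and \citet{kori2025} extend that approach to several views. The three stages above are quoted in the latter paper as Theorems F.8--F.10.

\paragraph{Mixture priors with piecewise affine decoders.}
The closest work is \citet[Appendix~C]{kivva2022}. The distributional conclusion of Theorem~\ref{thm:main} for two weakly injective decoders is theirs, as is Theorem~\ref{thm:global}. So is the idea that total mixture mass counts preimages, which they implement by integrating an analytic continuation of the data density. \citet{wu2026} obtains a branch count on the chambers common to two decoders, and compares mixtures there by analytic continuation and linear independence of Gaussians. That setting requires equal latent and observed dimensions and invertible branches, so it does not cover the present theorem. \citet{xu2026} allow degenerate components but assume injective decoders. We keep the counting idea and remove the geometry and the continuation around it. Linear independence of Gaussians is classical \citep{yakowitz1968}; we prove the form we need by the standard divide-and-differentiate argument for exponential polynomials.

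\paragraph{Independent subspace analysis.}
Theorem~\ref{thm:slots} rests on the uniqueness of decompositions into independent subspaces \citep{gutch2012}. We reprove the case we need, using the Hessian criterion for independence of \citet{lin1997} and \citet{theis2004}.

\section{Preliminaries}

\textbf{Mixtures and decoders.}
A \emph{GMM} is a finite mixture of distinct Gaussians with positive weights and positive definite covariances. A map on $\R^m$ is \emph{piecewise affine} if $\R^m$ has a finite Borel partition such that the map agrees with an affine map on each part. This includes ReLU and leaky ReLU networks. The terms ``null'', ``positive measure'' and ``almost every'' refer to Lebesgue measure on the latent space.

\medskip\noindent\textbf{Identifiable representations.}
A code $c\in\R^{K\times d}\cong\R^m$, with $m=Kd$, has one row for each slot.

\begin{definition}[$\sim_s$ equivalence; \citealp{kori2024,kori2025}]
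A \emph{slot map} has the form $h(c)=P(cH+a)$, where $P$ is a permutation matrix, $H\in\R^{d\times d}$ is invertible, and $a\in\R^d$ is added to each row. Two models with random codes $C,\tC$ and decoders $f,\tf$ are $\sim_s$ equivalent \emph{in distribution} if $\tC\eqd h(C)$ for a slot map $h$. They are $\sim_s$ equivalent \emph{pointwise} if one slot map satisfies $\tf^{-1}(x)=h(f^{-1}(x))$ for all observations $x$. The pointwise form is the one displayed in the cited definition.
\end{definition}

\section{VISA Formalism}
\label{sec:formalism}

\textbf{Content prior.}
Fix a non-empty set $A$ of views. For scene $i$, VISA forms content vector $k$ as a convex combination $\sum_{v\in A}w_v s_v$ of independent non-degenerate Gaussian slots. Its law $\gN_{ik}$ is therefore Gaussian, with covariance $\sum_v w_v^2\Sigma_v\succ0$. Its weight $\pi_{ik}$ is the average of the view-specific weights, so $\sum_k\pi_{ik}=1$. Averaging over $M$ scenes gives the GMM $q=M^{-1}\sum_{i,k}\pi_{ik}\gN_{ik}$ on $\R^d$.

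\citet{kori2025} describe the prior $p$ of the whole code in two ways. Their graphical model, and the final step of their proof, draw \emph{independent slots}, so that $p=q^{\otimes K}$. Their Theorem~F.6 uses an \emph{ordering mixture}, which concatenates $K$ Gaussians in a random order. Both are GMMs on $\R^m$, and Theorems~\ref{thm:main} and~\ref{thm:global} use nothing else about $p$.

\medskip\noindent\textbf{Mixing function.}
As in the original proof, the view codes are fixed and the decoders are piecewise affine. Stacking the decoded views in $A$ gives a map $f:\R^m\to\R^n$. Throughout, $C\sim p$ and $\tC\sim\tp$ are GMMs on $\R^m$, the maps $f,\tf$ are piecewise affine, and
\begin{equation}\label{eq:same}
f(C)\eqd\tf(\tC).
\end{equation}
This is the meaning that the original proof gives to a ``shared image''. Adding independent Gaussian noise with the same law to both sides changes nothing, since its characteristic function can be divided out.

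\section{Theoretical Analysis}

We first prove affine equivalence, and then ask when the affine map is global and when it respects slots.

\begin{assumption}[Unique codes]\label{ass}
There is a Borel set $E\subseteq\R^m$ of positive measure such that $f^{-1}(\{f(c)\})=\{c\}$ for all $c\in E$.
\end{assumption}

Weak injectivity \citep[Assumption~F.4]{kori2025} provides an open ball $B$ in which every observation has exactly one preimage, so we may take $E=f^{-1}(B)$. The ball is understood to have positive probability, since otherwise the condition is vacuous. For continuous $f$ this just says that $B$ meets the image. We use neither the second clause of weak injectivity, on infinite fibres, nor any injectivity of $\tf$.

\begin{lemma}[Independence of Gaussians]\label{lem}
Distinct Gaussian densities on $\R^m$ are linearly independent on every set of positive measure.
\end{lemma}
\begin{proof}[Proof sketch]
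Allow polynomial coefficients. Dividing by one Gaussian and differentiating removes that term and preserves the others, so no relation can be shortest.
\end{proof}

\begin{theorem}[Affine equivalence]\label{thm:main}
Under \eqref{eq:same} and Assumption~\ref{ass}, there is a finite non-empty set $\mathcal H$ of affine bijections of $\R^m$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Every $h\in\mathcal H$ satisfies $h(C)\eqd\tC$. It carries the components of $p$ to those of $\tp$, up to a permutation and with the same weights.
\item For almost every $c\in E$, some $h\in\mathcal H$ satisfies $\tf^{-1}(\{f(c)\})=\{h(c)\}$.
\end{enumerate}
\end{theorem}

\begin{tcolorbox}[title=Intuition: Weights count codes]
Each code of an observation contributes an affine copy of the prior to the density there, and each copy has total weight one. Where the first model contributes one copy, the second must also contribute exactly one, and the two copies must coincide.
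\end{tcolorbox}

\begin{proof}[Proof sketch]
A change of variables gives $p=\sum_{j\in S}p_j$ on $E$, where each $p_j$ is an affine copy of $\tp$ and $S$ lists the preimages under $\tf$. By Lemma~\ref{lem} the weights agree, so $|S|=1$. See Appendix~\ref{app:main}.
\end{proof}

\begin{theorem}[Global equivalence]\label{thm:global}
If \eqref{eq:same} holds and $f,\tf$ are continuous and injective, then $f=\tf\circ h$ everywhere, for one affine bijection $h$ with $h(C)\eqd\tC$.
\end{theorem}
\begin{proof}[Proof sketch]
After whitening, the maps in $\mathcal H$ are isometries. Hence $\tf^{-1}\circ f$ and its inverse are both $1$-Lipschitz. See Appendix~\ref{app:global}.
\end{proof}

Call $q$ \emph{rigid} if the identity is the only affine map preserving it, and no affine change of coordinates makes it a product of two lower-dimensional laws. For example, any GMM with $d+1$ components, affinely independent means and distinct weights is rigid. Indeed, by Lemma~\ref{lem} a symmetry fixes every mean, while the means of a product form a Cartesian product, which is never an affine basis.

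\begin{theorem}[Slot-wise equivalence]\label{thm:slots}
Assume \eqref{eq:same} and Assumption~\ref{ass}, with $p=q^{\otimes K}$ and $\tp=\tq^{\otimes K}$.
\begin{enumerate}[label=(\alph*)]
\item Some affine bijection $y\mapsto yH+a$ carries $q$ to $\tq$. Thus the models are $\sim_s$ equivalent in distribution.
\item If $q$ is rigid, then for almost every $c\in E$ the observation $x=f(c)$ satisfies
\[
\tf^{-1}(x)=P_x\bigl(f^{-1}(x)H+a\bigr)
\]
for a permutation matrix $P_x$. If also $f,\tf$ are continuous and injective, the models are pointwise $\sim_s$ equivalent.
\end{enumerate}
\end{theorem}

\begin{tcolorbox}[title=Intuition: Cancelling the number of slots]
A distribution factors uniquely into indecomposable independent parts, much as an integer factors into primes. Taking $K$ independent slots multiplies every multiplicity by $K$, and this factor can be cancelled.
\end{tcolorbox}

\begin{proof}[Proof sketch]
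The parts are read off from the Hessian of the cumulant generating function. For rigid $q$ they are exactly the slots. See Appendix~\ref{app:slots}.
\end{proof}

\section{Case Studies}
\label{sec:cases}

In each example below, both decoders are continuous, piecewise affine and weakly injective. They have the same image and satisfy \eqref{eq:same}. Each example therefore refutes the pointwise reading of the original theorem.

\paragraph{Case Study 1: Ordering mixtures.}
Let $K=d=2$. Let $p$ concatenate $\gN(0,I)$ and $\gN(0,2I)$ in uniformly random order. Let $\tp$ do the same with $\gN(0,\diag(1,2))$ and $\gN(0,\diag(2,1))$. The involution $u$ that exchanges the second coordinates of the two slots carries $p$ to $\tp$, so take $f=\mathrm{id}$ and $\tf=u$. The single-slot marginal of $p$ has proportional component covariances, and that of $\tp$ does not. By Lemma~\ref{lem}, no slot map carries $p$ to $\tp$. For ordering mixtures, then, the affine map of Theorem~\ref{thm:main} cannot in general be replaced by a slot map, even in distribution.

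\paragraph{Case Study 2: Non-rigid priors.}
Let $K\ge2$ and $p=\tp=q^{\otimes K}$, where $q$ is any non-rigid GMM. If $q$ has a non-trivial affine symmetry, let $u$ apply it to the first slot only. If $q$ is a product in some affine coordinates, let $u$ exchange one factor between the first two slots. In either case $u$ is an affine bijection that preserves $p$ and is not a slot map. So $f=\mathrm{id}$ and $\tf=u$ are not pointwise equivalent. A concrete instance is $q=\frac12\gN(-1,1)+\frac12\gN(1,1)$ with $u(c_1,c_2)=(-c_1,c_2)$. Rigidity is therefore necessary as well as sufficient in Theorem~\ref{thm:slots}(b).

\paragraph{Case Study 3: Weakly injective decoders.}
Let $K=2$, $d=1$ and $p=\tp=q^{\otimes2}$, with $q$ rigid. Write $t=c_1-c_2$ and put
\[
f(c)=\bigl(c_1+c_2,\ |t|,\ t-\max(-1,\min(2t,1))\bigr).
\]
The last coordinate is odd in $t$ and vanishes only at $0$ and $\pm1$. Hence $f$ is injective, except that $f(c_1,c_2)=f(c_2,c_1)$ when $|t|=1$. Define $\tf(c)=f(c_2,c_1)$ for $|t|\le1$, and $\tf(c)=f(c)$ otherwise. This map is continuous, and \eqref{eq:same} holds because exchanging the slots preserves both $p$ and the strip $|t|\le1$. But $\tf^{-1}\circ f$ exchanges the slots inside the strip and fixes them outside. Under weak injectivity alone, $P_x$ can thus depend on $x$, and no global affine map need exist.

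\section{Conclusion \& Discussion}

Affine identifiability of the aggregate content follows from one change of variables and the linear independence of Gaussians. For independent slots it implies $\sim_s$ equivalence in distribution. For $K\ge2$ such slots and continuous injective decoders, pointwise $\sim_s$ equivalence is guaranteed exactly when the slot prior is rigid.

\paragraph{Limitations \& future work.}
Like the original theorem, ours concerns exact distributions and fixed view codes. Softmax layers are not piecewise affine, and a decoder invariant under permutations of $K\ge2$ slots is not weakly injective, so neither theorem covers these cases. We have not addressed the separate results of \citet{kori2025} on view invariance and equivariance.

\section*{Impact Statement}
This work is theoretical. It clarifies which comparisons between learned object representations an identifiability guarantee supports.

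\appendix
\section{Proofs}

\subsection{Affine equivalence}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem}]
Write the finitely many densities as $e^{Q_i}$, with polynomials $Q_i$. They are distinct and integrate to one, so no $Q_i-Q_j$ with $i\ne j$ is constant. By avoiding finitely many proper subspaces of directions, choose a directional derivative $\partial$ such that all the polynomials $\partial(Q_i-Q_j)$, $i\ne j$, are non-zero. If a smooth function $G$ vanishes on a set of positive measure, then so does $\partial G$. Indeed, $\{G=0,\ \partial G\ne0\}$ meets each line in the chosen direction in isolated points, so it is null by Fubini's theorem.

Suppose that a non-empty sum $\sum_{i\in I}r_ie^{Q_i}$, with non-zero polynomials $r_i$, vanishes on a set of positive measure. Take $I$ minimal, say with $1\in I$. Divide by $e^{Q_1}$, apply $\partial$ until $r_1$ disappears, and multiply back. For $i\neq1$, each differentiation replaces $r_i$ by $\partial r_i+r_i\,\partial(Q_i-Q_1)$, which is non-zero because the second term has larger degree. Minimality therefore forces $I=\{1\}$. But a non-zero polynomial vanishes only on a null set.
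\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Split $E$ among the finitely many pieces of $f$ and treat each non-null part separately. We may then assume that $f$ agrees on $E$ with an affine map $\alpha$. This map is injective, since otherwise $E$ would meet each line parallel to a kernel vector at most once and would be null.

Let $\tf$ agree with the affine map $\beta_j$ on its piece $D_j$. If $\beta_j(\R^m)\ne\alpha(\R^m)$, then $\beta_j(\R^m)$ cannot contain $\alpha(\R^m)$, because its dimension is at most $m$. So $\alpha^{-1}(\beta_j(\R^m))$ is null, and we delete it from $E$. For each remaining $j$, the map $h_j=\beta_j^{-1}\circ\alpha$ is an affine bijection of $\R^m$. For $c\in E$ we now have
\begin{equation}\label{eq:fibre}
\tf^{-1}(\{f(c)\})=\{h_j(c):j\in S(c)\},\qquad\text{where } S(c)=\{j:h_j(c)\in D_j\}.
\end{equation}
Let $p_j$ be the density of $h_j^{-1}(\tC)$, which is a GMM with the same weights as $\tp$. For every Borel set $F\subseteq E$, Assumption~\ref{ass}, \eqref{eq:same} and \eqref{eq:fibre} give
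\[
\int_F p
=\Pr[f(C)\in\alpha(F)]
=\Pr[\tf(\tC)\in\alpha(F)]
=\sum_j\Pr[\tC\in h_j(F)\cap D_j]
=\int_F\sum_{j\in S(c)}p_j(c)\,dc .
\]
Hence, for each of the finitely many index sets $S$,
\[
p=\sum_{j\in S}p_j\qquad\text{almost everywhere on }E_S=\{c\in E:S(c)=S\}.
\]
If $E_S$ is not null, Lemma~\ref{lem} shows that every Gaussian has the same total weight on the two sides. Adding up all the weights gives $1=|S|$. So $S=\{j\}$ and $p=p_j$ component by component, which is (a) for $h_j$. By \eqref{eq:fibre}, the same $h_j$ satisfies (b) on $E_S$. The non-null sets $E_S$ cover almost all of $E$, so these maps form the required set $\mathcal H$.
\end{proof}

\subsection{Global equivalence}
\label{app:global}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Change coordinates affinely so that $C$ and $\tC$ have mean zero and identity covariance. Apply Theorem~\ref{thm:main} with $E=\R^m$. By (a), every $h\in\mathcal H$ is orthogonal. By (b), the finitely many closed sets $\{f=\tf\circ h\}$ cover almost all of $\R^m$, and hence all of it. So $\phi=\tf^{-1}\circ f$ is defined everywhere. It equals $h$ on the corresponding closed set, and is therefore continuous.

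On a line segment, two affine maps either coincide or agree at no more than one point. Each segment thus splits into finitely many intervals, on each of which $\phi$ equals a single $h\in\mathcal H$. It follows that $\phi$ is $1$-Lipschitz. Exchanging the models shows the same for $\phi^{-1}$. So $\phi$ is a Euclidean isometry, hence affine, and $\phi(C)\eqd\tC$ by \eqref{eq:same}.
\end{proof}

\subsection{Slot-wise equivalence}
\label{app:slots}

\begin{proof}[Proof of Theorem~\ref{thm:slots}]
Apply a slot map to each model so that $q$ and $\tq$ have mean zero and identity covariance. The maps in $\mathcal H$ are then orthogonal.

\emph{Unique factorisation.}
For a GMM vector $Z\in\R^r$ with mean zero and identity covariance, put
\[
\psi(t)=\log\mathbb E\,e^{\langle t,Z\rangle}-\tfrac12|t|^2,\qquad N(t)=\nabla^2\psi(t).
\]
The matrices $N(t)$ are symmetric, and $\psi$, $\nabla\psi$ and $N$ vanish at $0$. Call a subspace $W$ \emph{invariant} if $N(t)W\subseteq W$ for all $t$; then $W^\perp$ is invariant too. Write orthogonal projections as subscripts. Invariance says that the mixed second derivatives between $W$ and $W^\perp$ vanish. It is therefore equivalent to $\psi(t)=\psi(t_W)+\psi(t_{W^\perp})$, that is, to independence of $Z_W$ and $Z_{W^\perp}$. Since $N(0)=0$, differentiating twice gives
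\begin{equation}\label{eq:split}
N(t)=N(t_W)+N(t_{W^\perp}),
\end{equation}
where the two terms have ranges in $W$ and $W^\perp$ respectively.

A \emph{block} is a minimal non-zero invariant subspace on which some $N(t)$ is non-zero. If $Y$ is a block and $W$ is invariant, then $Y\subseteq W$ or $Y\subseteq W^\perp$. To see this, choose $y\in Y$ and $t$ with $N(t)y\ne0$. By \eqref{eq:split}, one of the invariant subspaces $Y\cap W$ and $Y\cap W^\perp$ is non-zero, and by minimality it equals $Y$.

Now write $\R^r$ as an orthogonal sum of minimal non-zero invariant subspaces. By the last paragraph, every block is one of the summands. The projections of $Z$ on the summands are independent. On a summand that is not a block, $\psi$ vanishes, so the projection is standard Gaussian. Let $\mathcal B$ be the multiset of the laws of $Z$ on its blocks, each taken up to linear isometry. We have shown that two such vectors in $\R^r$ have the same law up to an orthogonal map if and only if they have the same $\mathcal B$.

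\emph{Part (a).}
For $p=q^{\otimes K}$, each slot is invariant, and $N(t)$ acts on slot $k$ as the corresponding matrix of $q$ at $t_k$. So the blocks of $p$ are the blocks of the individual slots, and $\mathcal B(p)=K\cdot\mathcal B(q)$. Likewise $\mathcal B(\tp)=K\cdot\mathcal B(\tq)$. Theorem~\ref{thm:main} gives $\mathcal B(p)=\mathcal B(\tp)$. Dividing multiplicities by $K$ gives $\mathcal B(q)=\mathcal B(\tq)$, so an orthogonal map carries $q$ to $\tq$.

\emph{Part (b).}
By (a), we may choose the coordinates so that $\tq=q$. Since $q$ is not a product, $\R^d$ is a minimal invariant subspace for $q$. It is a block, since otherwise $q$ would be standard Gaussian and preserved by $-I$. Thus the blocks of $p$ are exactly the $K$ slots, and any orthogonal map preserving $p$ permutes them. The map it induces from one slot to another preserves $q$, so it is the identity. Hence every map supplied by Theorem~\ref{thm:main} or Theorem~\ref{thm:global} has the form $c\mapsto Pc$. Undoing the changes of coordinates gives $c\mapsto P(cH+a)$, with $H$ and $a$ as in (a). The two assertions now follow from Theorem~\ref{thm:main}(b) and Theorem~\ref{thm:global} respectively.
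\end{proof}

\end{document}
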